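# Online Regression on Split Features with Logarithmic Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear regression when the $d$ features of each example are held by different parties. Gradient descent needs one number per party per round but has regret of order $\sqrt T$, while the standard algorithms with logarithmic regret read the whole feature vector. For comparators of unit norm, we show that $\Theta(\log T)$ bits per party per round are necessary and sufficient for minimax regret in every dimension. For two parties and comparators of polynomially large norm, we show that the minimax regret with $b$ bits per round is $\tilde\Theta(\min\{T,\,d+d^2/b\})$.

## 1 Introduction

In many prediction problems, no single party sees all the features of a user. This is known as feature sharding or vertical federated learning. When predictions are made online, the parties must communicate about each user as that user arrives.

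Suppose a bank and a retailer want to score customers jointly, and each holds thousands of features. To evaluate a fixed linear score, each sends one number. The same is enough to learn the score by gradient descent. The second-order methods that achieve logarithmic regret, however, use the correlations between the bank's features and the retailer's. This raises a question: how much bandwidth is needed to learn as well as a forecaster who sees everything?

**Our contributions:** We show that logarithmic bandwidth is enough. Our starting point is the survey bandit framework of Krishnamurthy and Athey (2020). There, the learner's confidence ellipsoid decides which features are collected, and a short survey is extended only when its answers are insufficient. We apply this principle to communication. Our protocol, SurveyNewton, asks each party five numerical questions. It requests the whole feature vector with a probability set by the width of that vector under the current ellipsoid.

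For comparators in the unit ball, $O(\log T)$ bits on each link in every round give regret
$$O\big(\min\{\sqrt T,\ d\ln(e+T/d^2)\}\big).$$
This is minimax optimal up to a constant, even among protocols with unlimited communication. The bandwidth is also optimal up to a constant (Theorem 2). The result holds for every dimension, number of parties and partition, with no distributional assumption.

For comparators of polynomially large norm, SurveyNewton has regret $\tilde O(d+d^2/b)$ with $b$ bits per round. We show that for two parties the second term cannot be avoided by any interactive randomized protocol (Theorem 3). We also obtain a contextual bandit algorithm for split features with regret $\tilde O(\sqrt{KdT})$ and bandwidth independent of $d$.

**Related work:** Logarithmic regret with full access to the features is classical (Vovk, 2001; Azoury and Warmuth, 2001; Hazan et al., 2007). Hsu et al. (2011) study first-order online learning on sharded features. Sketched Newton methods (Luo et al., 2016) lie between the two, but their guarantees depend on the tail of the spectrum. We know of no earlier protocol with logarithmic regret on arbitrary sequences and bandwidth independent of $d$.

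The closest setting is that of Cao et al. (2022), who run linear bandit algorithms on split features. They transmit masked feature vectors, so their bandwidth grows with $d$. Their aim is privacy, which we do not address. Hanna et al. (2022) and Amani et al. (2022) limit communication when each example is seen in full by one agent. Foster et al. (2016) limit the number of features that are read.

Several of our tools are borrowed. Sampling by online leverage scores is due to Cohen et al. (2016), and Calandriello et al. (2017) use it within online Newton steps. The inner product sketch goes back to Alon et al. (1999). Refreshing an anchor at random times to control variance appears in loopless SVRG (Kovalev et al., 2020). Our addition is to double the sketched correction, which makes random refreshes pay for the noise of the sketch on adversarial data.

Our lower bound uses the standard Fourier analysis of protocols for functions of a sum. Its counting step is inspired by the orthogonal vector game of Marsden et al. (2022). Quadratic lower bounds for batch problems split by rows appear in Dagan et al. (2019) and Vempala et al. (2020).

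## 2 Preliminaries

### 2.1 Problem Setting

The coordinates $[d]$ are partitioned into nonempty blocks among $M$ parties. Each party has a link to a coordinator. In round $t\in[T]$, an adversary chooses $(x_t,y_t)$ and each party sees its block of $x_t$. The coordinator communicates with the parties, predicts $q_t$, observes $y_t$, and may communicate again.

The adversary may use everything that happened before round $t$, including earlier random choices. The parties and the coordinator share fresh randomness, drawn after $(x_t,y_t)$ is fixed. Local computation is free.

**Bandwidth:** A protocol has bandwidth $b$ if each link carries at most $b$ bits in every round, counting both directions. The bits already exchanged on a link determine who speaks next, so silence carries no information.

**Regret:** The regret against $u\in\mathbb R^d$ is
$$R_T(u):=\mathbb E\sum_{t=1}^T\big[(q_t-y_t)^2-(\langle u,x_t\rangle-y_t)^2\big].$$
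Let $R^*(b)$ be the infimum, over protocols of bandwidth $b$, of the supremum of $R_T(u)$ over adversaries and $\|u\|\le B$. The comparator is fixed outside the expectation. For a sequence fixed in advance, this is the usual regret against the best vector in hindsight.

**Notation:** Norms are Euclidean or spectral, and $\mathrm{clip}$ is the projection onto $[-1,1]$. The letters $c$ and $C$ denote positive absolute constants. We write
$$\Lambda:=\log_2(2BdT),\qquad L:=\ln(e+B^2T/d^2).$$

### 2.2 Assumptions

We need only one assumption.

**Assumption 1 (Bounded data).** For all $t$, $\|x_t\|\le1$ and $|y_t|\le1$. The horizon $T\ge2$ and the radius $B\ge1$ are known.

**Precision:** Let $\rho:=1/(84B^4T^3)$, and let $\delta$ be the largest power of two not exceeding $\rho/(200dB^3T^3)$. Then $\log(1/\delta)=O(\Lambda)$. SurveyNewton first rounds all features and labels toward zero onto the grid $\delta\mathbb Z$. This changes the regret by at most $8B^2\sqrt d\,\delta T\le1$, so we analyze it on data that lie on the grid.

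## 3 Newton Steps from Short Surveys

All participants know a positive definite matrix $V$ and an anchor $\bar w\in\mathbb R^d$. These are the shape and the center of the current ellipsoid. There is also a buffer $h\in\mathbb R^d$ of recent gradients, of which each party knows only its own block. For the current feature vector $x$, define
$$\tilde x:=V^{-1/2}x,\qquad \tau:=\|\tilde x\|^2,\qquad \Delta:=-V^{-1/2}h .$$

An exact Newton step would predict $\langle\bar w,x\rangle+\langle\Delta,\tilde x\rangle$. The second term couples the blocks of different parties, so we estimate it with a random projection.

> **Algorithm 1: SurveyNewton**
>
> Initialize $V\leftarrow(d/B^2)I$, $\bar w\leftarrow0$ and $h\leftarrow0$. In each *active* round, with example $(x,y)$:
>
> 1. Draw shared independent vectors $z,z',z''\sim N(0,I_d)$.
> 2. *Short survey.* The coordinator collects $\langle\bar w,x\rangle$, $\langle z,\Delta\rangle$, $\langle z,\tilde x\rangle$, $\langle z',\tilde x\rangle$ and $\langle z'',\tilde x\rangle$.
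> 3. Predict $q=\mathrm{clip}\big(\langle\bar w,x\rangle+2\langle z,\Delta\rangle\langle z,\tilde x\rangle\big)$, rounded toward zero onto the grid.
> 4. Observe $y$ and broadcast $g=q-y$. Each party updates its block of $h\leftarrow h+gx$.
> 5. Set $\xi=0$ with probability $\exp\big(-8\langle z',\tilde x\rangle^2-8\langle z'',\tilde x\rangle^2\big)$, and $\xi=1$ otherwise. Broadcast $\xi$.
> 6. If $\xi=1$, run a *long survey* (Algorithm 2). The rounds that pass until it ends are *waiting* rounds. All other rounds are active.

Each quantity in step 2 is a commonly known linear function of $x$ or $h$. It is therefore a sum of $M$ shares that the parties compute locally.

We have $\|\tilde x\|\le B$ and $\|\Delta\|\le2BT$, and Section 4.1 shows that $\|\bar w\|\le3B^2T/\rho$. Hence every share, divided by the norm of its Gaussian vector if it has one, is at most $2^{O(\Lambda)}$ in magnitude. With $O(\Lambda)$ bits per link, the coordinator learns the first quantity to within $\delta$. It learns each of the others to within $\delta$ times the norm of its Gaussian vector. Steps 3 and 5 use these received values.

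## 4 Long Surveys for SurveyNewton

### 4.1 AlgRefresh

Define
$$\pi:=\frac{16\tau}{1+16\tau},\qquad \omega:=\frac1{\pi+\rho}.$$

> **Algorithm 2: AlgRefresh**
>
> 1. The parties upload their blocks of $x$ and $h$. The coordinator broadcasts $x$, $h$ and $q$.
> 2. Everyone computes $\omega$ and $V^+=V+\omega xx^\top$.
> 3. Everyone sets $\bar w\leftarrow(V^+)^{-1}(V\bar w-h+\omega qx)$, and then $V\leftarrow V^+$ and $h\leftarrow0$.

All transmitted numbers lie in $\delta^2\mathbb Z\cap[-2T,2T]$. So step 1 is exact and takes $O(d\Lambda)$ bits per link. The vector $V\bar w$ is a sum of at most $T$ terms $-gx$ and at most $T$ terms $\omega qx$. This gives $\|\bar w\|\le B^2(2T+T/\rho)\le3B^2T/\rho$.

### 4.2 Counting Long Surveys

Let $p$ be the probability that $\xi=1$, given the past and the current example. Let $N$ be the total number of long surveys. If the last one is unfinished at time $T$, we treat it as finished in the analysis.

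**Lemma 1 (Few long surveys).** In every active round, $|p-\pi|\le\rho$, and hence $p\omega\le1$. Moreover, $\mathbb EN\le33dL+1$.

*Proof.* With exact values, $\xi=0$ has probability $\mathbb E\exp(-8\tau\chi^2_2)=1/(1+16\tau)=1-\pi$. The map $a\mapsto e^{-8\|a\|^2}$ is $3$-Lipschitz, so rounding changes this probability by at most $3\delta\sqrt{2d}\le\rho$.

Let $V_0$ and $V_T$ be the initial and final matrices. Since $p\omega\le1$, we have $\mathbb E\operatorname{tr}V_T\le d^2/B^2+T$. The AM–GM and Jensen inequalities give
$$\mathbb E\ln\frac{\det V_T}{\det V_0}\le d\ln(1+B^2T/d^2)\le dL .$$
A long survey multiplies the determinant by $1+\omega\tau$. If $\pi\ge\rho$, then $\omega\tau\ge\tau/(2\pi)\ge1/32$, so the log-determinant grows by at least $1/33$. The expected number of long surveys with $\pi<\rho$ is at most $2\rho T\le1$. ∎

### 4.3 Waiting Rounds

A long survey uses half of the bandwidth, so it lasts $O(1+d\Lambda/b)$ rounds. Examples that arrive in these rounds never enter $V$, $\bar w$ or $h$. On them we either predict zero, or run a separate copy of gradient descent on the other half of the bandwidth.

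The next lemma shows that unbiased noise in a prediction costs only its variance.

**Lemma 2 (Clipping).** Let $\hat m$ have mean $m$, let $q=\mathrm{clip}(\hat m)$, and fix $y\in[-1,1]$. Then $\mathbb E[(q-y)(q-m)]\le\operatorname{Var}(\hat m)$.

*Proof.* Clipping is a projection, so $(q-y)(q-\hat m)\le0$. It is also $1$-Lipschitz, so
$$\mathbb E[(q-y)(\hat m-m)]=\mathbb E[(q-\mathrm{clip}(m))(\hat m-m)]\le\operatorname{Var}(\hat m).$$
Add the two inequalities. ∎

**Lemma 3 (Gradient descent).** Suppose a set of rounds is selected, each on the basis of the past, and its expected size is at most a known number $P\ge1$. There is a protocol of bandwidth $O(\log(2BT))$ whose regret on those rounds is $O(B\sqrt P)$.

This is the standard analysis, and Appendix A.2 gives the details.

## 5 General Regret Analysis

The main step is to bound the regret of the active rounds by the number of long surveys.

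**Lemma 4 (Regret of active rounds).** Under Assumption 1, the expected regret on active rounds against any $\|u\|\le B$ is at most $d+9\,\mathbb EN+3$.

The proof is in Appendix A.1, and it explains the factor 2 in step 3. Doubling the correction earns a credit of $\|\Delta\|^2$ relative to the exact Newton step. This credit would be lost if $\Delta$ drifted back to zero, but a long survey makes it permanent. The noise of the sketch costs at most $16\tau\|\Delta\|^2$ per round. The two effects cancel because $\pi=16\tau(1-\pi)$.

**Theorem 1 (SurveyNewton regret).** Suppose Assumption 1 holds and $b\ge C\Lambda$. Then SurveyNewton runs with bandwidth $b$, and for every adversary and every $\|u\|\le B$,
$$R_T(u)=O\left(dL+\min\left\{\frac{d^2L\Lambda}{b},\ Bd\sqrt{\frac{L\Lambda}{b}}\right\}\right).$$

*Proof.* By Lemmas 1 and 4, the active rounds contribute $O(dL)$. The expected number of waiting rounds is $O(dL(1+d\Lambda/b))$. Predicting zero costs at most $1$ per round, which settles the case $b\ge d\Lambda$.

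Otherwise, the expected number of waiting rounds is at most $P=O(d^2L\Lambda/b)$. Predicting zero costs at most $P$, and Lemma 3 costs $O(B\sqrt P)$. We choose the better option in advance. ∎

## 6 Comparators of Unit Norm

When $B=1$, there are about $d^2$ waiting rounds, and gradient descent loses only about $d$ on them. The bandwidth limit then costs only a constant factor.

**Theorem 2 (Optimal regret at optimal bandwidth).** Let $B=1$. For every $d$, $T$ and partition of the features:

1. If $C\log T\le b\le\infty$, then $R^*(b)=\Theta\big(\min\{\sqrt T,\ d\ln(e+T/d^2)\}\big)$.
2. For every $b$, $R^*(b)\ge4^{-b}T/32$. In particular, the rate in part 1 requires $b\ge\frac14\log_2T-O(1)$.

The proof is in Appendix B.

## 7 Comparators of Large Norm

When $B$ is large, gradient descent no longer helps, and Theorem 1 contains the term $d^2L\Lambda/b$. We now show that every protocol pays a term of this kind.

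**Theorem 3 (Quadratic lower bound).** Suppose two parties hold $d/2$ features each, $B\ge d^{21}$ and $b\ge1$. For every protocol of bandwidth $b$, there are a fixed sequence satisfying Assumption 1 and a vector $\|u\|\le B$ such that
$$R_T(u)\ge c\min\Big\{T,\ d+\frac{d^2\log d}{b}\Big\}.$$

The proof is in Appendix C. In the hard instance, the label is hidden in the difference of the two parties' vectors, beneath large noise from a growing subspace. To predict well, the second party must know a short list of directions, one of which is nearly orthogonal to this subspace. That party's own features say nothing about the subspace. Keeping such a list up to date therefore takes order $d^2\log d$ bits.

Suppose that in addition $B$ and $T$ are at most polynomial in $d$, and $b\ge C\Lambda$. Then Theorems 1 and 3, with the trivial bound $T$, determine $R^*(b)$ to within a factor $O(\log d)$. We have not optimized the exponent 21. We leave open the exact rate for intermediate $B$, and for large $B$ with many parties.

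## 8 Contextual Bandits

Now each round has $K$ arms. Their features satisfy $\|x_{t,a}\|\le1$, are split among the parties, and may be chosen adaptively. The coordinator pulls an arm $a_t$ and observes a reward in $[-1,1]$ with conditional mean $f_t(a_t)$. Here $f_t(a)=\langle\theta,x_{t,a}\rangle$ and $\|\theta\|\le1$.

**Corollary 1.** There is a protocol of bandwidth $O(K\log(KT)\log T)$ with
$$\mathbb E\sum_{t=1}^T\big[\max_af_t(a)-f_t(a_t)\big]=O\Big(\sqrt{KdT\ln(e+T/d^2)}\Big).$$

The proof, in Appendix D, uses the SquareCB reduction of Foster and Rakhlin (2020). For fixed $K\ge2$ and $T\ge d^2$, the regret matches the $\Omega(\sqrt{dT})$ lower bound of Chu et al. (2011) up to the logarithm. We do not claim the optimal dependence on $K$; see Jin (2026) for that question without communication constraints.

## A Proofs for General Regret Analysis

### A.1 Proof of Lemma 4

All sums in this subsection run over active rounds. We write $\mathbb E_t$ for expectation given the past and $(x_t,y_t)$. Under $\mathbb E_t$, the variables $q_t$ and $\xi_t$ are independent.

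**A surrogate for the regret.** Define
$$Q_t(u):=\frac d{B^2}\|u\|^2+\sum_{s\le t}\Big[2g_s(\langle u,x_s\rangle-q_s)+\xi_s\omega_s(\langle u,x_s\rangle-q_s)^2\Big],\qquad\Phi_t:=-\min_uQ_t(u).$$
For any real $v$,
$$(q-y)^2-(v-y)^2=-2g(v-q)-(v-q)^2.$$
Independence and $p\omega\le1$ give $\mathbb E_t[\xi\omega(v-q)^2]\le\mathbb E_t(v-q)^2$. Taking $v=\langle u,x_t\rangle$, we find that the expected regret on active rounds is at most
$$d-\mathbb EQ_T(u)\le d+\mathbb E\Phi_T. \tag{1}$$

By induction over the updates in Algorithms 1 and 2, the state after round $t$ (and after its long survey, if any) satisfies
$$Q_t(u)=(u-w)^\top V(u-w)-\Phi_t,\qquad w:=\bar w-V^{-1}h .$$
We use the potential $\Psi:=\Phi+\|\Delta\|^2$, which starts at zero. Fix an active round. Below, $V$, $w$, $\bar w$ and $\Delta$ refer to its start.

**The case $\xi=1$.** The new term of $Q$ is at least $-g^2/\omega\ge-4(\pi+\rho)\ge-8$. Also, $\Delta$ is reset to zero. Therefore
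$$\Psi_t-\Psi_{t-1}\le8-\|\Delta\|^2. \tag{2}$$

**The case $\xi=0$.** Minimizing the quadratic gives
$$\Phi_t-\Phi_{t-1}=2g(q-\langle w,x\rangle)+g^2\tau,\qquad\langle w,x\rangle=\langle\bar w,x\rangle+\langle\Delta,\tilde x\rangle .$$
The vector $\Delta$ becomes $\Delta-g\tilde x$, so its squared norm changes by $-2g\langle\Delta,\tilde x\rangle+g^2\tau$. With $m:=\langle\bar w,x\rangle+2\langle\Delta,\tilde x\rangle$, we get
$$\Psi_t-\Psi_{t-1}=2g(q-m)+2g^2\tau\le2(q-y)(q-m)+8\tau. \tag{3}$$

Let $\hat m=\langle\bar w,x\rangle+2\langle z,\Delta\rangle\langle z,\tilde x\rangle$, computed without rounding, and let $q^\circ=\mathrm{clip}(\hat m)$. Then $\mathbb E_t\hat m=m$ and
$$\operatorname{Var}_t(\hat m)=4\big(\tau\|\Delta\|^2+\langle\Delta,\tilde x\rangle^2\big)\le8\tau\|\Delta\|^2 .$$
By Lemma 2, $2\,\mathbb E_t[(q^\circ-y)(q^\circ-m)]\le16\tau\|\Delta\|^2$.

**Rounding.** The received product $\langle z,\Delta\rangle\langle z,\tilde x\rangle$ has error at most $(B+2BT+1)\delta\|z\|^2\le4BT\delta\|z\|^2$. Hence
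$$\mathbb E_t|q-q^\circ|\le2\delta+8BTd\delta\le10BTd\delta.$$
Next,
$$(q-y)(q-m)-(q^\circ-y)(q^\circ-m)=(q-q^\circ)(q+q^\circ-y-m),$$
and the last factor has magnitude at most $3+\|\bar w\|+4B^2T\le10B^2T/\rho$. So replacing $q^\circ$ by $q$ costs at most $200dB^3T^2\delta/\rho\le1/T$ in (3). Thus
$$\mathbb E_t[\Psi_t-\Psi_{t-1}\mid\xi=0]\le16\tau\|\Delta\|^2+8\tau+1/T. \tag{4}$$

**Combining the cases.** Average (2) and (4) with weights $p$ and $1-p$. Replacing $p$ by $\pi$ costs at most
$$\rho\big(8+\|\Delta\|^2+16\tau\|\Delta\|^2+8\tau\big)\le84B^4T^2\rho=1/T.$$
Since $16\tau(1-\pi)=\pi$,
$$\mathbb E_t[\Psi_t-\Psi_{t-1}]\le\pi\big(8-\|\Delta\|^2\big)+\pi\|\Delta\|^2+\frac\pi2+\frac2T\le9p+\frac3T .$$
Summing gives $\mathbb E\Phi_T\le\mathbb E\Psi_T\le9\,\mathbb EN+3$. The lemma follows from (1). ∎

### A.2 Proof of Lemma 3

Let $\delta_0$ be the largest power of two not exceeding $(2BT)^{-2}$. Round the labels onto $\delta_0\mathbb Z$, which changes the regret by $O(1)$. Put $\eta=B/\sqrt P$.

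The parties hold the blocks of a vector $v$, initially zero. Each party rounds its share of $\langle v,x\rangle$ at random to an adjacent grid point, without bias, and sends it. The coordinator predicts the clipped sum $q$ and broadcasts $g=q-y$. The parties then set $v\leftarrow v-\eta gx$.

We always have $\|v\|\le2BT$, so the messages have $O(\log(2BT))$ bits. Rounding a share $s$ has variance at most $\delta_0|s|$. By Cauchy–Schwarz, the sum has variance at most $2BT\delta_0\le1/T$.

The regret of a round is at most $2g(q-\langle v,x\rangle)+2g\langle v-u,x\rangle$. By Lemma 2, the first term has expectation at most $2/T$. The second is at most
$$\big(\|v-u\|^2-\|v-\eta gx-u\|^2\big)/\eta+4\eta.$$
Summing gives $2+B^2/\eta+4\eta P=2+5B\sqrt P$. ∎

## B Proof for Theorem 2

**Upper bound.** If $T\le d^2$, apply Lemma 3 to all rounds. The regret is $O(\sqrt T)$, and $\sqrt T\le dL$. If $T>d^2$, then $\Lambda=O(\log T)$ and Theorem 1 gives regret $O(dL)$. In this case $dL=O(\sqrt T)$.

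**Lower bound for unlimited bandwidth.** This argument is standard. Let $k=\min\{d,\lfloor\sqrt T\rfloor\}$. Draw $u_1,\dots,u_k$ independently from the squared-cosine prior on $[-\frac1{2\sqrt k},\frac1{2\sqrt k}]$, whose Fisher information is at most $40k$. Set the other coordinates of $u$ to zero. Present each $e_i$, $i\le k$, for $\lfloor T/k\rfloor$ rounds, with independent $\pm1$ labels of mean $u_i$. Use $x=0$ and $y=0$ in the remaining rounds.

Each label has Fisher information at most $2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from below by the reciprocal of the prior information plus the expected sample information. So after $s$ labels for coordinate $i$, the expected regret of the next round is $\mathbb E(q-u_i)^2\ge1/(2s+40k)$. The total is at least
$$\frac k2\ln\Big(1+\frac T{40k^2}\Big)\ge c\min\{\sqrt T,dL\}.$$

**Lower bound on bandwidth.** Take $y_t$ independent and uniform on $[-1,1]$, with $x_t=y_te_1$ and $u=e_1$. Fix the past and the random coins. The prediction is then determined by the string on a single link, so it takes at most $J=2^{b+1}$ values. With probability at least $1/2$, the label is at distance at least $1/(2J)$ from all of them. The expected loss per round is therefore at least $1/(8J^2)=4^{-b}/32$, while $u$ has no loss. ∎

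## C Proof for Theorem 3

Presenting distinct coordinate vectors with random $\pm1$ labels gives the lower bound $\min\{T,d\}$. We may therefore assume that $d$ is large. All $o(1)$ terms refer to $d\to\infty$. Put
$$n=\frac d2,\qquad k=\Big\lfloor\frac n{12}\Big\rfloor,\qquad \ell=\min\Big\{\Big\lfloor\frac{k\log_2n}{20b}\Big\rfloor,\Big\lfloor\frac T{4k}\Big\rfloor\Big\},\qquad T_0=4k\ell.$$
If $\ell=0$, the bound $\min\{T,d\}$ already proves the theorem. So assume $\ell\ge1$.

We construct a distribution over sequences on which every deterministic protocol has expected regret at least $T_0/5$ against the best comparator in hindsight. The theorem then follows by averaging over the protocol's coins and fixing a sequence. We may assume that predictions lie in $[-1,1]$.

### C.1 The Instance

Let $\varepsilon=n^{-12}$, $R=n^{15}$ and $H=n^{20}$. Draw $Z=(z_1,\dots,z_{5k+1})$ with independent $N(0,I_n)$ columns. There are $4k$ stages of $\ell$ rounds each. Any later rounds have $x=0$ and $y=0$.

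In each round of stage $i$, independently draw a uniform sign $y$, a vector $r\sim N(0,I_{k+i})$, and a mask $\zeta$ uniform on $[0,H)^n$. Set
$$s=ye_1+R\sum_{j\le k+i}r_jz_j,\qquad a=(\zeta+s)\bmod H,\qquad x=\frac{(a,\zeta)}{H\sqrt{2n}} .$$
The first party holds the block $a$, the second holds the block $\zeta$, and the label is $y$.

Let $\Pi$ project onto the orthogonal complement of $z_1,\dots,z_{5k}$, and let $w=\Pi e_1/\|\Pi e_1\|^2$. Then $\langle w,s\rangle=y$ in every round. The variable $\|\Pi e_1\|^2$ has a beta distribution with mean at least $1/2$ and variance $O(1/n)$. So $\|w\|\le2$ with probability $1-o(1)$.

In one round, $a\ne\zeta+s$ has probability at most $\mathbb E\|s\|_1/H\le2n^{-3.5}$. Since $T_0\le n^3$, with probability $1-o(1)$ this never happens.

On these two events, $u=H\sqrt{2n}\,(w,-w)$ has zero loss and norm at most $4n^{20.5}\le B$. Otherwise $u=0$ has loss $T_0$. Hence the best comparator has expected loss $o(T_0)$.

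### C.2 One Round

Fix a round in stage $i$, and condition on $Z$ and the past. Regard the coordinator and the first party as a single player. At most $J=2^{b+1}$ strings $\chi$ can appear on the second party's link before the prediction. By the rectangle property of protocols,
$$q=\sum_\chi\alpha_\chi(a)\beta_\chi(\zeta),\qquad|\alpha_\chi|\le1 .$$
Here $\beta_\chi(\zeta)\in\{0,1\}$ indicates that the second party's bits in $\chi$ are the ones it would send on input $\zeta$.

Take Fourier series on the torus $[0,H)^n$ with its uniform probability measure. The frequencies $\nu$ range over the dual lattice. Define
$$\mu(\nu):=\frac1J\sum_\chi|\hat\beta_\chi(\nu)|^2,\qquad G_i:=\big\{\nu\ne0:\ |\langle\nu,z_j\rangle|\le\varepsilon\|\nu\|\text{ for all }j\le k+i\big\}.$$
By Parseval's identity, $\mu$ has total mass at most one. It is a function of the earlier masks and the earlier bits on the second party's link, and of nothing else. Call the round *prepared* if $\mu(G_i)>(18J)^{-2}$.

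**Lemma 5.** In a round that is not prepared, the conditional expected loss is at least $1/2$.

*Proof.* Let $F(s)$ be the mean prediction over $\zeta$ for a given $s\in\mathbb R^n$. Then $|F|\le1$, and $F$ is continuous with coefficients $\hat F(\nu)=\sum_\chi\hat\alpha_\chi(\nu)\overline{\hat\beta_\chi(\nu)}$. By Cauchy–Schwarz, every set $G$ of frequencies satisfies
$$\sum_{\nu\in G}|\hat F(\nu)|\le J\sqrt{\mu(G)}. \tag{5}$$
In particular, the Fourier series converges absolutely. For real $t$, put
$$f(t):=\mathbb E_rF\Big(te_1+R\sum_{j\le k+i}r_jz_j\Big)=\sum_\nu\hat F(\nu)\,e^{\mathrm i\nu_1t}\exp\Big(-\frac{R^2}2\sum_{j\le k+i}\langle\nu,z_j\rangle^2\Big).$$
Write $f=f_0+f_1$, where $f_0$ collects the frequencies with $\|\nu\|\le1/8$.

If $\|\nu\|>1/8$ and $\nu\notin G_i$, the Gaussian factor is at most $e^{-n^6/128}$. By (5) and $b\le k\log_2n$,
$$\sup|f_1|\le J\sqrt{\mu(G_i)}+Je^{-n^6/128}\le1/9 .$$

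Bernstein's inequality states that a trigonometric polynomial $\phi$ with frequencies in $[-\kappa,\kappa]$ satisfies $\sup|\phi'|\le\kappa\sup|\phi|$. Since $|f_0|\le|f|+|f_1|\le10/9$, we get $\sup|f_0'|\le5/36$. Therefore
$$\mathbb E[yq]=\frac{f(1)-f(-1)}2\le\frac5{36}+\frac19=\frac14 .$$
It follows that $\mathbb E(q-y)^2\ge1-2\,\mathbb E[yq]\ge1/2$. ∎

### C.3 Few Stages Contain a Prepared Round

Let $I$ be a set of $2k$ stages, and let $\boldsymbol\nu=(\nu_i)_{i\in I}$ be nonzero vectors. Write $v_i=\nu_i/\|\nu_i\|$. Let $\mathcal T(I,\boldsymbol\nu)$ be the set of all $Z$ such that:

- $\|z_j\|\le n$ for every $j$;
- $\nu_i\in G_i$ for every $i\in I$;
- $|\langle v_i,z_{k+i+1}\rangle|\ge n^{-2}$ for every $i\in I$.

**Lemma 6.** For fixed $I$ and $\boldsymbol\nu$, $\Pr[Z\in\mathcal T(I,\boldsymbol\nu)]\le n^{-3k^2}$.

*Proof.* Let $U$ be the matrix with rows $v_i$, $i\in I$, and let $\sigma_k$ denote the $k$-th largest singular value. We first show that $\sigma_k(U)\ge n^{-8}$ whenever $\mathcal T$ is nonempty.

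Take $Z\in\mathcal T$, and let $Z'$ have columns $z_{k+i+1}$, $i\in I$. Order rows and columns by $i$. The $2k\times2k$ matrix $A=UZ'$ has entries of magnitude at most $n$. Its diagonal entries have magnitude at least $n^{-2}$, and its entries below the diagonal have magnitude at most $\varepsilon$.

Let $A'$ be $A$ with the entries below the diagonal set to zero. Then $\|A'\|\le n^2$, and
$$n^{-4k}\le|\det A'|\le n^{2k}\sigma_k(A')^k .$$
So $\sigma_k(A')\ge n^{-6}$. Since $\|A-A'\|\le n^{-11}$, we have $\sigma_k(A)\ge n^{-6}/2$. Finally, $\|Z'\|\le n^2/2$ gives $\sigma_k(U)\ge n^{-8}$.

Now $Z\in\mathcal T$ implies $\|Uz_j\|\le n^{-11}$ for every $j\le k$. The coordinates of these $z_j$ along the top $k$ right singular vectors of $U$ must then have magnitude at most $n^{-3}$. Since $U$ is fixed, these are $k^2$ independent standard Gaussian variables. Each meets its constraint with probability at most $n^{-3}$. ∎

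Call a stage *prepared* if it contains a prepared round.

**Lemma 7.** With probability $1-o(1)$, fewer than $2k$ stages are prepared.

*Proof.* Let $\mu_i$ be the average of the measures $\mu$ over the rounds of stage $i$. If the stage is prepared, then $\mu_i(G_i)\ge p_0:=1/(324\,\ell J^2)$.

For the analysis, draw $\nu_i$ from $\mu_i$ conditioned on $G_i$ in each prepared stage. These draws are independent given the run. The draw for stage $i$ depends only on $z_1,\dots,z_{k+i}$ and the run through stage $i$, so it is independent of $z_{k+i+1}$. Thus the probability that some prepared stage has $|\langle v_i,z_{k+i+1}\rangle|<n^{-2}$ is at most $4k/n^2=o(1)$. The probability that some $\|z_j\|$ exceeds $n$ is also $o(1)$.

Let $E$ be the event that neither of these happens and at least $2k$ stages are prepared. Then
$$\Pr[E]\le\mathbb E\sum_{|I|=2k}p_0^{-2k}\sum_{\boldsymbol\nu}\ \prod_{i\in I}\mu_i(\nu_i)\ \mathbf 1\{Z\in\mathcal T(I,\boldsymbol\nu)\}.$$

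The measures $\mu_i$ are functions of the masks and of the transcript on the second party's link. There are at most $J^{T_0}$ such transcripts, and we bound the right side by summing over all of them. For a fixed transcript, the measures depend only on the masks, which are independent of $Z$. Lemma 6 gives
$$\Pr[E]\le J^{T_0}\,2^{4k}\,p_0^{-2k}\,n^{-3k^2}.$$
The base-two logarithm of the product of the first three factors is at most
$$k(8b\ell+4+18+2\ell+8b)\le40kb\ell\le2k^2\log_2n.$$
Hence $\Pr[E]\le n^{-k^2}$. ∎

By Lemma 7, the expected number of rounds among the first $T_0$ that are not prepared is at least $(1/2-o(1))T_0$. By Lemma 5, the protocol's expected loss is at least $(1/4-o(1))T_0$. The best comparator has expected loss $o(T_0)$, so the expected regret is at least $T_0/5$ for large $d$. This proves Theorem 3. ∎

## D Proof for Corollary 1

We use the protocol from Theorem 2. Let $\bar R=O(dL)$ be its regret bound.

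Fix a round and condition on the past and the arm features. Let $e_t(a)$ be the mean of $(q-f_t(a))^2$ when the protocol, in its current state, is asked to predict on $x_{t,a}$.

For each arm, obtain an odd number $r=O(\log(KT))$ of such predictions, with $r\ge8\ln(KT)$. Use fresh randomness each time and leave the state unchanged. Let $\hat f(a)$ be their median. This takes $O(Kr\log T)$ bits per link. By the Markov and Hoeffding inequalities, with probability at least $1-Ke^{-r/8}\ge1-1/T$,
$$(\hat f(a)-f_t(a))^2\le4e_t(a)\quad\text{for all }a. \tag{6}$$

Let $\hat a$ maximize $\hat f$, and let $\gamma>0$. Pull each arm $a\ne\hat a$ with probability $P(a)=1/\big(K+\gamma(\hat f(\hat a)-\hat f(a))\big)$, and pull $\hat a$ otherwise. Lemma 3 of Foster and Rakhlin (2020) implies that, for all $f_t$ and $\hat f$,
$$\sum_aP(a)\big[\max_{a'}f_t(a')-f_t(a)\big]\le\frac{2K}\gamma+\gamma\sum_aP(a)\big(\hat f(a)-f_t(a)\big)^2 .$$

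After pulling $a_t$, run one real round of the regression protocol on $x_{t,a_t}$ and its reward, again with fresh randomness. The reward is conditionally independent of this prediction. So the expected regression regret of the round against $\theta$ equals $\mathbb E\,e_t(a_t)$. Theorem 2 allows adaptively chosen examples, and hence $\sum_t\mathbb E\,e_t(a_t)\le\bar R$.

Rounds in which (6) fails contribute at most $2$ in total expectation. The bandit regret is therefore at most $2KT/\gamma+4\gamma\bar R+2$. Choosing $\gamma=\sqrt{KT/\bar R}$ completes the proof. ∎
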